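\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Sharp Thresholds for Sequence Reconstruction from\\ Uniformly Random Words of a Hamming Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Levenshtein's sequence reconstruction problem, a $q$-ary word of length $n$ has to be recovered from the outputs of several channels. We consider independent channels, each of which returns a uniformly random word within Hamming distance $t$ of the transmitted one. We determine how many channels are needed for unique reconstruction with high probability, up to a factor $1+o(1)$ and an additive term $2$. The result covers all $q=q(n)$ and $t=t(n)\ge1$ for which a ball of radius $t$ is a vanishing fraction of the space, and the threshold is attained by a decoder running in almost linear time. The majority algorithm is not optimal in general: for fixed $q$ and $t=(1-1/q)n-s$ with $\sqrt n\ll s\ll n$, it needs asymptotically $\ln n/\ln(s^2/n)$ times as many channels. For fixed $q$ and a fixed error rate in $(0,1-1/q)$, we locate the threshold up to an additive constant. It is $(\ln n-\frac32\ln\ln n-\ln\ln\ln n)/J$ for an explicit $J$, and within a bounded number of channels the list of candidates shrinks from superpolynomial size to a single word.
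\end{abstract}

\section{Introduction}\label{SecIntro}

In \emph{Levenshtein's sequence reconstruction problem} \cite{Lev}, a word $\bx$ of length $n$ over $q$ symbols is sent through $N$ noisy channels and has to be recovered from their outputs. In this paper, each channel makes at most $t$ substitution errors. The obvious decoder is the \emph{majority algorithm}, which takes the most frequent symbol in each coordinate and breaks ties uniformly at random. It makes no use of the bound $t$, and a small example shows that this can matter. Let $q=2$, $n=8$ and $t=2$, and suppose that the outputs are
\[
11000000,\quad 10100000,\quad 10010000,\quad 00001100,\quad 00000011 .
\]
The majority word is $10000000$, but the only word within distance $2$ of all five outputs is $00000000$. The last two outputs have spent both of their errors outside the first coordinate, so they are the ones to trust there. We will see that the same idea leads to an optimal decoder for random outputs.

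The problem models the retrieval of information from DNA and other polymer-based memories, where many noisy copies of a stored word are read and the alphabet may be large \cite{AY,JLLq}. Most of the literature concerns the worst case, in which an adversary chooses distinct outputs \cite{Lev,YB,AY,JLLlist,JLLq}. The number of channels is then very large, and it is natural to ask how many are needed for typical outputs.

We use the following notation. The Hamming distance on $\Z_q^n$ is $d(\cdot,\cdot)$. The ball of radius $t$ around $\bx$ is $B_t(\bx)$, and its size is $V_q(n,t)=\sum_{i\le t}\binom ni(q-1)^i$. The word obtained from $\by$ by removing its $i$th coordinate is $\by^{(i)}$. We write $D(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. The notation $f\asymp g$ means $f=\Theta(g)$, and \emph{whp} means with probability tending to $1$ as $n\to\infty$. The worst case is described by the following theorem.

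\begin{theorem}[\cite{Lev}]
Any $qV_q(n-1,t-1)+1$ distinct words of $B_t(\bx)$ determine $\bx\in\Z_q^n$, and this number cannot be decreased.
\end{theorem}

We work in the probabilistic model of Junnila, Laihonen and Lehtil\"a \cite[Section 6]{JLLq}. The outputs $Y=(\by_1,\dots,\by_N)$ are independent and uniformly distributed on $B_t(\bx)$, and the list of candidates is
\[
T(Y)=\bigcap_{j=1}^N B_t(\by_j).
\]
The distribution of $|T(Y)|$ does not depend on $\bx$. If $\bx$ is uniformly random, then given $Y$ it is uniform on $T(Y)$. Hence the best decoder succeeds with probability $\Psi(N)=\E[1/|T(Y)|]$. This is nondecreasing in $N$, and
\begin{equation}\label{eqPsi}
P(|T(Y)|=1)\le\Psi(N)\le\tfrac12+\tfrac12P(|T(Y)|=1).
\end{equation}

It was shown in \cite{JLLq} that $P(|T(Y)|=1)$ does not tend to $1$ when $q$ grows and $n$, $t$ and $N$ are fixed, and that it does depend on $q$. For binary words, the majority algorithm was analysed in a probabilistic set-up in \cite{JLLlist}. The expected number of outputs with a fixed number of errors was studied in \cite{PRW}, and sufficient conditions for unique reconstruction in \cite{WYZ}. For memoryless channels, the coordinates are independent and the number of channels was found by Levenshtein \cite{Lev}. To our knowledge, the threshold for the event $|T(Y)|=1$ has not been determined before.

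Throughout the paper, we assume that
\begin{equation}\tag{A}\label{A}
n\to\infty,\qquad q=q(n)\ge2,\qquad t=t(n)\ge1,\qquad V_q(n,t)=o(q^n).
\end{equation}
There is no other restriction on $q$ or $t$. To describe the threshold, let
\[
a=1-\frac tn,\quad b=\frac{t}{n(q-1)},\quad \theta=\frac ab,\quad \gamma=1-\frac1\theta,\quad J=-\ln\bigl(1-(\sqrt a-\sqrt b)^2\bigr),\quad \chi=1+na\gamma^2 .
\]
For large $n$ we have $a>b$ (Lemma~\ref{LemSlack}), and hence $1<\chi\le n$. Let $u^*=\sqrt{ab}\,\ee^{J}$, let $U=[u^*,\min\{a,1/2\}]$, and put
\[
D_1(u)=D(u\|a),\qquad D_2(u)=u\ln\frac{u^2}{ab}+(1-2u)\ln\frac{1-2u}{1-a-b},
\]
where the last term is $0$ for $u=1/2$. For $h>1$, and with a quotient by zero read as $\infty$, define
\begin{equation}\label{eqThreshold}
M(h)=\max_{u\in U}\min\Bigl\{\frac{\ln h}{D_1(u)},\frac{\ln(hq)}{D_2(u)}\Bigr\},\qquad
N_0=\frac{\ln n}{\gamma\ln(n/t)},\qquad N^*=\max\{N_0,M(\chi)\}.
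\end{equation}
Roughly, $M(h)$ outputs bring the error probability of the majority vote in one coordinate down to $1/h$, and $N_0$ outputs rule out the neighbours of $\bx$.

Our main result is that $N^*$ is the threshold under \eqref{A}. With $(1-\eps)N^*-2$ channels, every decoder fails whp on a uniformly random word (Theorem~\ref{ThmLower}). With $(1+\eps)N^*$ channels, whp the list is $\{\bx\}$ and $\bx$ is found in almost linear time (Theorem~\ref{ThmUpper}). Thus the majority vote only has to reach the error probability $1/\chi$ instead of $1/n$, and the remaining errors can be removed by using the bound $t$. For fixed $q$ we get $N^*\sim\ln\chi/J$. In particular, if $t=(1-1/q)n-s$ with $\sqrt n\ll s\ll n$, then
\[
N^*\sim\frac{4(q-1)^2}{q^3}\cdot\frac{n^2}{s^2}\,\ln\frac{s^2}{n},
\]
whereas the majority algorithm needs $\ln n$ in place of the last logarithm.

For $q=2$, the model is a planted binary perceptron with a margin. The case $t=n/2+O(\sqrt n)$, which \eqref{A} excludes, corresponds to a bounded margin; see \cite{Gy,BKMMZ} for the planted perceptron. Some of our ideas have relatives elsewhere. Kim and Roche \cite{KR} let the most endangered constraints vote in their algorithm for the unplanted perceptron. Refining a rough estimate with held-out data is a standard method in community detection \cite{MNS}. Thresholds which are the maximum of a local and a global term are familiar from group testing \cite{AJS}.

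The paper is organized as follows. Section~\ref{SecBall} studies a single random output, and Section~\ref{SecVote} the majority vote in a single coordinate. The lower bound is proved in Section~\ref{SecLower}. Section~\ref{SecDecoder} presents the decoder, extends the threshold to error-correcting codes over a fixed alphabet, and compares it with the majority algorithm. In Section~\ref{SecConstant}, we find the threshold up to an additive constant when the alphabet and the error rate are fixed. We conclude in Section~\ref{SecConclusion}.

\section{Random words of a Hamming ball}\label{SecBall}

Let $\by$ be uniform on $B_t(\bx)$. Its \emph{slack} is $\sigma=t-d(\bx,\by)$, and we put $\gamma'=P(\sigma=0)$. We say that $\by$ is \emph{forced at $i$} if $d(\bx^{(i)},\by^{(i)})=t$. This means that $\sigma=0$ and $y_i=x_i$, so it has probability $a\gamma'$. If $\by$ is not forced at $i$, then, given $\by^{(i)}$, the symbol $y_i$ is uniform on $\Z_q$. Let $a'=P(y_i=x_i)$ and $b'=(1-a')/(q-1)$. It follows that $a'-b'=a\gamma'$.

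\begin{lemma}\label{LemSlack}
Assume \eqref{A}. Then $a>b$ for large $n$, and $na\theta\gamma^2\to\infty$. Moreover, $P(\sigma\ge j)\le\theta^{-j}$ for all integers $j\ge0$, and $\gamma\le\gamma'\le(1+o(1))\gamma$.
\end{lemma}
\begin{proof}
We have $P(\Bin(n,1/q)\ge n-t)=V_q(n,t)/q^n\to0$. Hence $n-t\ge1$, and the number of standard deviations by which $n-t$ exceeds the mean tends to infinity. Indeed, along subsequences this follows from the central limit theorem if $n/q\to\infty$, from the Poisson limit if $n/q$ has a finite positive limit, and from $n-t\ge1$ if $n/q\to0$. This number equals $(a-b)\sqrt{n(q-1)}$. Since $q-1\le1/b$, the first claim follows.

For $w\le t$, the ratio of the sizes of the spheres of radii $w-1$ and $w$ is $w/((n-w+1)(q-1))\le1/\theta$. This gives the tail bound and $\E\sigma\le1/(\theta\gamma)$. As $a'=a+\E\sigma/n$, we get $a\gamma'=a\gamma+\frac q{q-1}\E\sigma/n$. Therefore $1\le\gamma'/\gamma\le1+2/(na\theta\gamma^2)$.
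\end{proof}

In particular, $\chi\to\infty$ whenever $\theta$ is bounded. From now on, $n$ is so large that $a>b$, $\gamma'\le2\gamma$ and $V_q(n,t)\le q^n/4$. The next lemma does not use \eqref{A}. It shows that the difference of two balls grows at most like the square root of the distance between their centres.

\begin{lemma}\label{LemBalls}
Let $0\le t\le n$ and let $\bx,\bz\in\Z_q^n$ be at distance $d$. Then
\[
|B_t(\bx)\setminus B_t(\bz)|\le\sqrt{3d(n-t)/n}\;\binom nt(q-1)^t .
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of coordinates where $\bx$ and $\bz$ differ. Put two words in the same class if one is obtained from the other by interchanging the symbols $x_i$ and $z_i$ in some coordinates $i\in I$. Each class is a binary cube, say of dimension $m$. If a word of the class agrees with $\bz$ in $j$ of these $m$ coordinates, then its distances from $\bx$ and $\bz$ are $w+j$ and $w+m-j$, where $w$ depends only on the class. Put $r=t-w$. The class meets $B_t(\bx)\setminus B_t(\bz)$ only if $0\le r<m$, and then it does so in $\sum_{j\le l}\binom mj$ words, where $l=\min\{r,m-1-r\}<m/2$.

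By telescoping,
\[
\sum_{j\le l}(m-2j)\binom mj=m\binom{m-1}{l}=(m-r)\binom mr .
\]
Let $G$ be a sum of $m$ independent uniform signs. The average of $m-2j$ over $j\le l$ with weights $\binom mj$ is at least $\E[G\mid G>0]\ge\E|G|\ge\sqrt{m/3}$, by H\"older's inequality and $\E G^4\le3m^2$. Thus the class contributes at most $\sqrt{3(m-r)}\binom mr$ words.

The class has $\binom mr$ words at distance exactly $t$ from $\bx$, and each of them agrees with $\bx$ in $m-r$ coordinates of $I$. Over the whole sphere of radius $t$, the average number of such agreements is $d(n-t)/n$. Summing over the classes and using the concavity of the square root proves the claim.
\end{proof}

The decoder cannot see which outputs are forced, but it can guess them from an estimate $\bz$ of $\bx$. We say that $\by$ is \emph{selected at $i$}, with \emph{reference word} $\bz$, if $d(\bz^{(i)},\by^{(i)})\ge t$. A good reference word keeps many of the forced outputs and few of the others.

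\begin{lemma}\label{LemSelect}
Let $\bz$ be a fixed word with $a\gamma^2d(\bx,\bz)\le\xi$, and let $i$ be a coordinate.
\begin{itemize}
\item[(i)] Given that $\by$ is forced at $i$, it fails to be selected at $i$ with probability at most $\min\{2/3,\,2\xi/\gamma^2\}$.
\item[(ii)] The probability that $\by$ is selected but not forced at $i$ and has $y_i=v$ is the same for all $v\in\Z_q$, and is at most $5a\sqrt\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $d=d(\bx,\bz)$.

(i) Let $\pi_w$ be the probability that a uniform word at distance $w$ from $\bx^{(i)}$ is strictly closer to $\bz^{(i)}$ than to $\bx^{(i)}$. We have to bound $\pi_t$. Such a word must agree with $\bz$ in a coordinate where $\bx$ and $\bz$ differ, so $\pi_t\le dt/((n-1)(q-1))\le2db\le2\xi/\gamma^2$. Adding one more random error preserves the event, so $\pi_w$ is nondecreasing in $w$. For a uniform word of $\Z_q^{n-1}$, the event has probability at most $1/2$ by symmetry. That word is at distance at least $t$ from $\bx^{(i)}$ with probability at least $3/4$, because $qV_q(n-1,t-1)\le V_q(n,t)$. Hence $\pi_t\le2/3$.

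(ii) The probability equals $|B_{t-1}(\bx^{(i)})\setminus B_{t-1}(\bz^{(i)})|/V_q(n,t)$. We have $\binom{n-1}{t-1}(q-1)^{t-1}=b\gamma'V_q(n,t)$, so Lemma~\ref{LemBalls} bounds it by $\sqrt{6da}\,b\gamma'\le5a\sqrt\xi$.
\end{proof}

\section{The majority vote in a single coordinate}\label{SecVote}

Consider $N$ independent votes, each given to the correct symbol with probability $a$ and to each of the other $q-1$ symbols with probability $b<a$. Let $X$ be the number of correct votes, and let $p(N)$ be the probability that some wrong symbol receives at least $X$ votes. Since $a'\ge a$, each coordinate of the majority word of $N$ outputs is wrong with probability at most $p(N)$. We need estimates for $p(N)$ which are uniform in $q$ and $a$.

The function $D_2(u)$ is the divergence of $(u,u,1-2u)$ from $(a,b,1-a-b)$. It is convex and attains its minimum $J$ at $u^*=\sqrt\theta/(2\sqrt\theta+q-2)$, which lies between $1/q$ and $\min\{a,1/2\}$. By the chain rule,
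\begin{equation}\label{eqChain}
D_2(u)=D_1(u)+(1-u)\,D\Bigl(\frac u{1-u}\Big\|\frac1{q-1}\Bigr).
\end{equation}
In particular $D_1(u^*)\le J$. Also $J\ge(\sqrt a-\sqrt b)^2\ge a\gamma^2/4$, and so
\begin{equation}\label{eqM}
\frac{\ln h}{J}\le M(h)\le\frac{\ln(hq)}J\le\frac{4\ln(hq)}{a\gamma^2}.
\end{equation}

We use two known bounds. First, the empirical distribution of $N$ independent samples from a finite set lies in a given closed convex set with probability at most $\ee^{-N\Delta}$, where $\Delta$ is the least divergence of a member of the set from the true distribution \cite{Cs}. Second, let $u\le p$ and let $m\ge uN$ be an integer. Then $P(\Bin(N,p)\le m)\ge\Phi(-\sqrt{2ND(u\|p)})$, where $\Phi$ is the standard normal distribution function \cite{ZS}. Consequently,
\begin{equation}\label{eqZS}
P(\Bin(N,p)\le m)\ge c_\eps\,\ee^{-(1+\eps/2)ND(u\|p)},
\end{equation}
and the symmetric bound holds for the upper tail. Here and below, $c_\eps$ denotes positive constants depending only on $\eps$.

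\begin{lemma}\label{LemVote}
Let $a>b>0$ be any numbers with $a+(q-1)b=1$, and let $h>1$ and $0<\eps<1$.
\begin{itemize}
\item[(i)] If $N\ge(1+\eps)M(h)$, then $p(N)\le2h^{-1-\eps}$.
\item[(ii)] If $N+2\le(1-\eps)M(h)$, then $p(N)\ge c_\eps h^{-1+\eps/2}(1+\min\{\theta,Na\})^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $L=(1+\eps)\ln h$. Every $u\in U$ satisfies $ND_1(u)\ge L$ or $ND_2(u)\ge L+\ln q$. Let $Z$ be the number of votes for a fixed wrong symbol. If the second inequality holds at $u^*$, then $p(N)\le qP(Z\ge X)\le q\ee^{-NJ}\le\ee^{-L}$. If the first one holds at the right endpoint of $U$, then this endpoint is $1/2<a$, and $p(N)\le P(X\le N/2)\le\ee^{-L}$.

Otherwise, by connectedness, both inequalities hold at some $u_0\in U$. Consider a distribution $(u,v,1-u-v)$ with $v\ge u\ge u_0$. The segment from it to $(a,b,1-a-b)$ contains a point $(u',u',1-2u')$ with $u'\ge u_0$. By convexity, its divergence is at least $D_2(u')\ge D_2(u_0)$. Therefore
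\[
p(N)\le P(X\le u_0N)+qP(Z\ge X\ge u_0N)\le\ee^{-ND_1(u_0)}+q\ee^{-ND_2(u_0)}\le2\ee^{-L}.
\]

(ii) Choose $u\in U$ with $(N+2)D_1(u)\le(1-\eps)\ln h$ and $(N+2)D_2(u)\le(1-\eps)\ln(hq)$. Let $m=\lfloor uN\rfloor$ and $\pi=P(\Bin(N-m,1/(q-1))\ge m)$. Multinomial counts are negatively associated \cite{JP}, so
\[
p(N)\ge P(X\le m)\bigl(1-(1-\pi)^{q-1}\bigr)\ge\tfrac12P(X\le m)\min\{1,(q-1)\pi\}.
\]
We have $m/(N-m)\le u/(1-u)$ and, since $u\le1/2$, also $N-m\le(1-u)(N+2)$. By \eqref{eqChain} and \eqref{eqZS},
\[
\pi\ge c_\eps\ee^{-(1+\eps/2)(N+2)(D_2(u)-D_1(u))}.
\]
Next, $P(\Bin(N+1,a)\le m+1)=P(X\le m)+\frac{(N-m)a}{m+1}P(X=m)$. The fraction is at most $\min\{\theta,Na\}$, because $m+1>uN\ge bN$. Applying this step twice and using $m+2\ge u(N+2)$, we get
\[
(1+\min\{\theta,Na\})^2P(X\le m)\ge P(\Bin(N+2,a)\le m+2)\ge c_\eps\ee^{-(1+\eps/2)(N+2)D_1(u)}.
\]
The last three displays give the claim, since $(1+\eps/2)(1-\eps)\le1-\eps/2$.
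\end{proof}

We also need the size of $M$ in three ranges of the parameters.

\begin{lemma}\label{LemSize}
Assume \eqref{A}.
\begin{itemize}
\item[(i)] If $\theta\to\infty$, then $M(\chi)\le M(n)\le(1+o(1))\ln n/a$.
\item[(ii)] If $\theta$ is bounded, then $M(\chi)\asymp\ln(\chi q)/(a\gamma^2)$.
\item[(iii)] If $\theta$ is bounded and $\ln\chi=o(\ln q)$, then $M(\chi)\le(1+o(1))\ln q/D(a\|1/q)$ and $D(a\|1/q)\asymp a\gamma^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Merging two outcomes does not increase divergence, so $D_2(u)\ge D(u\|b)\ge D(u\|1/q)$ on $U$. Below, $\eta>0$ is a small constant which tends to $0$ after $n\to\infty$.

(i) We use $D(u\|p)\ge u\ln(u/p)-u+p$. If $u\le\eta a$, then $D_1(u)\ge a(1-\eta-\eta\ln(1/\eta))$. If $u>\eta a$, then $D_2(u)\ge\eta a(\ln(\eta\theta)-1)$. In the latter case $\ln(nq)/D_2(u)=o(\ln n/a)$, since $q\le1/b\le\theta n$.

(ii) The upper bound is in \eqref{eqM}. If $a\le1/4$, take $u=a$. Then $D_1(a)=0$ and $D_2(a)\le(a-b)^2(1/b+2)=O(a\gamma^2)$. If $a>1/4$, then $q$ is bounded and $J=O(a\gamma^2)$, so \eqref{eqM} gives the lower bound too.

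(iii) We have $a-1/q=(1-1/q)a\gamma$ and $a\asymp1/q$, which gives $D(a\|1/q)\asymp a\gamma^2$. If $u\le a-\eta a\gamma$, then $D_1(u)\ge\eta^2a\gamma^2/2$, and so $\ln\chi/D_1(u)=o(\ln q/(a\gamma^2))$. The convex function $D(\cdot\|1/q)$ has derivative $\ln\theta=O(\gamma)$ at $a$. Hence $D_2(u)\ge(1-O(\eta))D(a\|1/q)$ for the remaining $u$.
\end{proof}

\section{A lower bound for the number of channels}\label{SecLower}

We compare our channel with the \emph{memoryless channel}, which turns $\bx$ into a given word at distance $w$ with probability $a^{n-w}b^w$. The next lemma says that the bound $t$ improves the success probability by a factor of only $O(\sqrt\chi)$ for each output.

\begin{lemma}\label{LemCompare}
Assume \eqref{A}. For large $n$ and all $N$,
\[
\Psi(N)\le(6\sqrt\chi)^N\min\bigl\{\ee^{-np(N)/2},\ q^{-n}\ee^{NnD(a\|1/q)}\bigr\}.
\]
\end{lemma}
\begin{proof}
By Stirling's formula,
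\[
V_q(n,t)\,a^{n-t}b^t=\frac{P(\Bin(n,a)=n-t)}{\gamma'}\ge\frac1{\gamma'\sqrt{8na}}\ge\frac1{6\sqrt\chi}.
\]
As $a>b$, every output is therefore at most $6\sqrt\chi$ times as likely in our channel as in the memoryless one. For memoryless channels and a uniform $\bx$, the coordinates are independent and the majority algorithm is optimal. It errs in each coordinate with probability at least $p(N)/2$. This proves the first bound. For the second one,
\[
\Psi(N)=q^{-n}\sum_Y\max_{\bx}P(Y\mid\bx)\le q^{-n}\bigl(q^n/V_q(n,t)\bigr)^N,
\]
and $q^na^{n-t}b^t=\ee^{nD(a\|1/q)}$.
\end{proof}

To prove a limit, it is enough to prove it along some subsequence of any given subsequence. In the following proofs, we may thus assume that the relevant parameters converge, possibly to infinity.

\begin{theorem}\label{ThmLower}
Assume \eqref{A} and fix $0<\eps<1$. If $N\le(1-\eps)N^*-2$, then $\Psi(N)\to0$. In particular, $|T(Y)|\to\infty$ in probability.
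\end{theorem}
\begin{proof}
Suppose first that $N\le(1-\eps/2)N_0$. Let $N'$ be the number of outputs with slack $0$, and put $\ell=\gamma N_0=\ln n/\ln(n/t)$. Then $N'\le(1-\eps/4)\ell$ whp. If $\ell\to\infty$, this follows from Lemma~\ref{LemSlack} and Chebyshev's inequality. If $\ell$ is bounded, then $t/n\to0$ and $\gamma\to1$, and it follows from $N'\le N$.

Condition on the slacks. A given coordinate is erroneous in all of these $N'$ outputs with probability $(t/n)^{N'}\ge n^{-1+\eps/4}$, and these events are pairwise negatively correlated. Thus whp there are at least $n^{\eps/4}/2$ such coordinates. Changing $\bx$ in one of them does not increase its distance from any output with slack $0$, and increases the other distances by at most $1$. Hence $|T(Y)|\ge n^{\eps/4}/2$ whp.

Suppose now that $N>(1-\eps/2)N_0$. Then $N+2\le(1-\eps)M(\chi)$, so Lemma~\ref{LemVote}(ii) applies with $h=\chi$. There are four cases.

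1) Let $\theta\to\infty$ and $a\to0$. Then $N_0\sim\ln n/a$, and Lemma~\ref{LemSize}(i) gives $N\le(1-\eps+o(1))N_0$. So this case does not occur for large $n$.

2) Let $\theta\to\infty$ and let $a$ be bounded away from $0$. Then $\chi\asymp n$, and $N=O(\ln n)$ by Lemma~\ref{LemSize}(i). Thus $np(N)\ge n^{\eps/2-o(1)}$, and the first bound of Lemma~\ref{LemCompare} tends to $0$.

3) Let $\theta$ be bounded and $\ln q=O(\ln\chi)$. Then $np(N)=\Omega((n/\chi)\chi^{\eps/2})$, while $N\ln(6\sqrt\chi)=O((n/\chi)\ln^2\chi)$ by \eqref{eqM}. Since $\chi\to\infty$, the first bound again tends to $0$.

4) Let $\theta$ be bounded and $\ln\chi=o(\ln q)$. By Lemma~\ref{LemSize}(iii), we have $nD(a\|1/q)\asymp\chi$ and $ND(a\|1/q)\le(1-\eps+o(1))\ln q$. The second bound of Lemma~\ref{LemCompare} gives $\Psi(N)\le q^{-(\eps-o(1))n}$.
\end{proof}

\section{Decoding algorithm attaining the bound}\label{SecDecoder}

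Suppose that we have some outputs, each with a reference word. Their \emph{selective majority word} has in coordinate $i$ the most frequent $i$th symbol among the outputs selected at $i$, with ties broken at random. Algorithm~\ref{Alg} computes three candidates, which are suited to different ranges of the parameters. If the outputs run out during Steps 4--9, the third candidate is omitted.

\begin{algorithm}
\caption{Decoding random substitution errors in $\Z_q^n$}\label{Alg}
\begin{algorithmic}[1]
\Require $q,n,t,\eps$ and a sequence $Y$ of $\lceil(1+\eps)N^*\rceil$ outputs
\State $\bz_1\gets$ the majority word of $Y$
\State Split $Y$ into $k=\lceil8/\eps\rceil$ groups of almost equal size. Give each output the majority word of the other $k-1$ groups as its reference word
\State $\bz_2\gets$ the selective majority word of $Y$
\State $\bz\gets$ the majority word of the first $\lceil(1+\eps/2)N^*\rceil$ outputs; \ $\xi\gets\chi^{-\eps/4}$
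\While{$\xi>\gamma^2$}
\State $\bz\gets$ the selective majority word of the next $\lceil252\sqrt\xi\ln(\chi q/\xi^3)/(a\gamma^2)\rceil$ outputs, with reference $\bz$
\State $\xi\gets\xi^2$
\EndWhile
\State $\bz_3\gets$ the selective majority word of the next $\lceil252\ln(n^2q)/(a\gamma)\rceil$ outputs, with reference $\bz$
\State \Return a word of $\{\bz_1,\bz_2,\bz_3\}\cap T(Y)$, if there is one
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmUpper}
Assume \eqref{A} and fix $0<\eps<1$. If $N\ge(1+\eps)N^*$, then whp $T(Y)=\{\bx\}$, and whp Algorithm~\ref{Alg} returns $\bx$ from the first $\lceil(1+\eps)N^*\rceil$ outputs. It uses $O(nN\log N)$ operations.
\end{theorem}
\begin{proof}
We may assume that $N=\lceil(1+\eps)N^*\rceil$. Once the distance from an output to its reference word is known, selection at each coordinate is decided in constant time. Votes are counted by sorting, and each output is used $O(k)$ times. This gives the running time.

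In each case below, we show that a particular candidate equals $\bx$ whp. Then $T(Y)=\{\bx\}$ whp by \eqref{eqPsi}, and so the algorithm returns $\bx$ whp. Put $\xi_0=\chi^{-\eps/4}$. By Lemma~\ref{LemVote}(i) and Markov's inequality, the majority word $\bz$ of at least $(1+\eps/2)N^*$ outputs satisfies
\begin{equation}\label{eqStart}
P\bigl(a\gamma^2d(\bx,\bz)>\xi_0\bigr)\le2\xi_0 .
\end{equation}

1) Let $a$ and $\gamma$ be bounded away from $0$. Then $\chi\asymp n$, so $np(N)\le2n\chi^{-1-\eps}\to0$. Hence $\bz_1=\bx$ whp.

2) Let $a\to0$ and $\gamma\to1$. By Lemma~\ref{LemSize}(i), we have $N\ge(1+\eps)N_0\ge(1+\eps/2)M(n)$ for large $n$. Hence $np(N)\to0$, and $\bz_1=\bx$ whp.

3) Let $a\to0$ and let $\gamma$ have a limit in $(0,1)$. Then $q=O(n)$, $\xi_0\to0$ and $N\asymp\ln n/a$. The number of outputs forced at $i$ is binomial with mean $Na\gamma'\ge(1+\eps-o(1))\ln n$. By the Chernoff bound, there is a constant $\delta>0$ such that whp at least $\delta\ln n$ outputs are forced at every coordinate.

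Fix a group in Step 2 and condition on the other groups. For large $n$ they contain at least $(1+\eps/2)N^*$ outputs. By \eqref{eqStart}, whp Lemma~\ref{LemSelect} applies to the reference word with $\xi=\xi_0$. The number of outputs in the group which are forced but not selected at $i$ is then binomial with mean $o(Na)=o(\ln n)$. The same holds for the number of those which are selected at $i$ and have a given wrong symbol there. Such a variable exceeds $\delta\ln n/(3k)$ with probability $n^{-\omega(1)}$. Take the union bound over the groups, coordinates and symbols. Whp, in every coordinate the correct symbol gets at least $\frac23\delta\ln n$ selected votes, and each wrong symbol at most $\frac13\delta\ln n$. Hence $\bz_2=\bx$ whp.

4) Let $\gamma\to0$. Again $\xi_0\to0$. Suppose that the reference word satisfies $a\gamma^2d(\bx,\bz)\le\xi$, where $\xi\ge\gamma^2$, and consider $N'$ outputs independent of it. By Lemma~\ref{LemSelect}, in a given coordinate each of them casts a selected vote for a given wrong symbol with some probability $\beta\le5a\sqrt\xi$. It does so for the correct symbol with probability $\beta+\varphi$, where $a\gamma/3\le\varphi\le2a\gamma$. We have
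\[
\bigl(\sqrt{\beta+\varphi}-\sqrt\beta\bigr)^2\ge\frac{\varphi^2}{4(\beta+\varphi)}\ge\frac{a\gamma^2}{252\sqrt\xi}.
\]
By the Chernoff bound, the new word is wrong in this coordinate with probability at most
\begin{equation}\label{eqRound}
q\exp\bigl(-N'a\gamma^2/(252\sqrt\xi)\bigr).
\end{equation}
In Step 6, the new value of $a\gamma^2d(\bx,\bz)$ therefore has expectation at most $\xi^3$, and it exceeds $\xi^2$ with probability at most $\xi$. The values of $\xi$ are $\xi_0,\xi_0^2,\xi_0^4,\dots$, and their sum tends to $0$. Together with \eqref{eqStart}, this shows that whp $a\gamma^2d(\bx,\bz)\le\gamma^2$ after the loop. Then \eqref{eqRound} with $\xi=\gamma^2$ shows that each coordinate of $\bz_3$ is wrong with probability at most $n^{-2}$.

It remains to check that the outputs do not run out. Rounding up at most doubles the batch sizes. The sum of $\sqrt\xi\ln(\chi q/\xi^3)$ over the values of $\xi$ is $o(\ln(\chi q))$. Since $n\le\chi q/\gamma^2$, we also have
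\begin{equation}\label{eqLast}
\gamma\ln(n^2q)=o(\ln(\chi q)).
\end{equation}
By Lemma~\ref{LemSize}(ii), Steps 5--9 use only $o(N^*)$ outputs. Hence $\bz_3=\bx$ whp.
\end{proof}

\begin{remark}
For large alphabets, either term of $N^*$ can dominate. Let $q=n^{1-o(1)}$ with $q=o(n)$, and let $n-t\sim\lambda n/q$ for a constant $\lambda>1$. Lemma~\ref{LemSize}(iii) and the choice $u=a$ in \eqref{eqThreshold} give
\[
N^*\sim\frac{q\ln n}{\min\{\lambda-1,\ \lambda\ln\lambda-\lambda+1\}}.
\]
The first expression in the minimum comes from $N_0$. It is the smaller one when $\lambda$ exceeds $4.92\ldots$.
\end{remark}

For a fixed alphabet the threshold is simpler, and it extends to codes. Suppose that $\bx$ is uniform on a code $C\subseteq\Z_q^n$. Then the list is $C\cap T(Y)$, and the analogue of \eqref{eqPsi} holds. The best success probability is
\begin{equation}\label{eqCode}
\frac1{|C|}\sum_Y\max_{\bx\in C}P(Y\mid\bx)\le\frac{q^n}{|C|}\,\Psi(N).
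\end{equation}

\begin{corollary}\label{CorCodes}
Assume \eqref{A}, and fix $q$ and $0<\eps<1$. Then $N^*\sim\ln\chi/J$. Moreover, let $0\le e=o(n)$ and $h=\min\{\chi,n/(e+1)\}$, and let a uniformly random codeword be transmitted.
\begin{itemize}
\item[(i)] If $N\ge(1+\eps)\ln h/J$, then $|C\cap T(Y)|=1$ whp for every $e$-error-correcting code $C$.
\item[(ii)] If $N\le(1-\eps)\ln h/J-2$, then there are $e$-error-correcting codes for which every decoder fails whp.
\end{itemize}
\end{corollary}
\begin{proof}
As $a\ge1/q$, Lemma~\ref{LemSlack} gives $\chi\to\infty$, and hence $h\to\infty$. By \eqref{eqM}, we have $M(\chi)\sim\ln\chi/J$ and $M(h)\sim\ln h/J$. If $\gamma\to0$, then $N_0\le\ln n/(a\gamma)=o(M(\chi))$ by \eqref{eqLast}. If $\gamma$ is bounded away from $0$, then $\ln\chi\sim\ln n$, and $N_0\le\ln n/J$ because $\ee^{-J}\ge1-a\gamma\ge(1-a)^\gamma$. This proves the first claim.

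(i) If $h=\chi$, use Theorem~\ref{ThmUpper}. Otherwise, by Lemma~\ref{LemVote}(i), the expected number of errors in the majority word is $o(e+1)$. Whp the code corrects them.

(ii) By the Gilbert--Varshamov bound, there is such a code with $\ln(q^n/|C|)\le\ln V_q(n,2e)=O((n/h)\ln h)$. By \eqref{eqM}, we have $N\ln(6\sqrt\chi)=O((n/\chi)\ln^2\chi)=O((n/h)\ln^2h)$. Also $\min\{\theta,Na\}=O(\ln h)$, since $J$ is bounded away from $0$ when $\theta\ge2$. Thus $np(N)\ge(n/h)h^{\eps/2-o(1)}$ by Lemma~\ref{LemVote}(ii). The claim follows from Lemma~\ref{LemCompare} and \eqref{eqCode}.
\end{proof}

For fixed $q$, Lemma~\ref{LemVote}(i) shows that the majority algorithm succeeds whp with $(1+\eps)\ln n/J$ channels. When $t$ is linear in $n$, it cannot do with fewer, and so it loses the factor $\ln n/\ln\chi$. Let $p'(N)$ be defined as $p(N)$, with $a'$ and $b'$ in place of $a$ and $b$.

\begin{proposition}\label{PropMaj}
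The majority word equals $\bx$ with probability at most $2/(np'(N))$. This tends to $0$ if \eqref{A} holds, $q$ and $0<\eps<1$ are fixed, $t=\Omega(n)$ and $N\le(1-\eps)\ln n/J$.
\end{proposition}
\begin{proof}
Partial sums of a log-concave sequence are log-concave, so
\[
V_q(n-2,t)V_q(n-2,t-2)\le V_q(n-2,t-1)^2 .
\]
This says that the errors of one output in two given coordinates are negatively correlated. Hence the $2N$ error indicators in these coordinates are negatively associated \cite{JP}. Given the indicators, the majority word errs in the two coordinates independently, and each probability is increasing in the indicators of its own coordinate. The errors of the majority word are thus pairwise negatively correlated. Each has probability at least $p'(N)/2$, and Chebyshev's inequality gives the first claim.

Under the further assumptions, $b$ is bounded away from $0$ and $a'-b'\sim a-b$. So replacing $a,b$ by $a',b'$ keeps $\theta$ bounded and changes $J$ by a factor $1+o(1)$. By \eqref{eqM} and Lemma~\ref{LemVote}(ii) with $h=n$, we get $np'(N)\to\infty$.
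\end{proof}

\section{A bounded window for constant error rates}\label{SecConstant}

In this section, $q$ and $\tau\in(0,1-1/q)$ are fixed and $t=\lfloor\tau n\rfloor$. The positive constants $c_1,c_2,\dots$ and all implied constants depend only on $q$ and $\tau$. Here $N^*\sim\ln n/J$, so the majority algorithm is optimal to first order. We show that the threshold is
\[
\widehat N=\frac{\ln n-\frac32\ln\ln n-\ln\ln\ln n}{J}
\]
up to an additive constant.

For a symbol $v\ne x_i$, the \emph{margin} $g(i,v)$ is the number of outputs with $x_i$ in coordinate $i$ minus the number of those with $v$. Under the \emph{tilted law}, the votes are independent, the symbols $x_i$ and $v$ have probability $u^*$ each, and every other symbol has probability $u^*/\sqrt\theta$. The probability of a sequence of votes in the memoryless channel is $\ee^{-JN}\theta^{g(i,v)/2}$ times its tilted probability. Under the tilted law, the margin is a symmetric random walk. Put $\mu=n\ee^{-JN}/\sqrt N$. By the local limit theorem, in the memoryless channel
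\begin{equation}\label{eqMargin}
P(g(i,v)=l)=O(\theta^{l/2}\mu/n),\qquad P(g(i,v)\in\{0,-1\})=\Omega(\mu/n).
\end{equation}
Since $a'=a+O(1/n)$, we get $np'(N)\asymp\mu$ for $N=O(\ln n)$. By Proposition~\ref{PropMaj}, the majority algorithm fails whp if $N=(\ln n-\frac12\ln\ln n)/J-\omega(1)$. Its threshold thus exceeds $\widehat N$ by an unbounded amount.

We need a crude bound for arrays with prescribed row and column sums. The Fourier method is the usual one for such counts; see \cite{CM}.

\begin{lemma}\label{LemArray}
Let $\zeta_{ij}$, for $1\le i\le d$ and $1\le j\le N$, be independent and equal to $1$ and $-1$ with probability $u^*$ each, and to $0$ otherwise. The probability that all row and column sums take prescribed values is at most $d\,(c_1/\sqrt N)^{d-1}(c_1/\sqrt d)^N$.
\end{lemma}
\begin{proof}
Let $\|\alpha\|$ be the distance from $\alpha$ to $\pi\Z$. The characteristic function of $\zeta_{ij}$ has absolute value at most $\exp(-c_2\|\alpha\|^2)$ at $\alpha$. By Fourier inversion, the probability is at most the average of $\ee^{-c_2\Sigma}$ over all $\alpha_i,\beta_j\in[0,2\pi]$, where $\Sigma=\sum_{i,j}\|\alpha_i+\beta_j\|^2$. Let $l$ minimize $\sum_j\|\alpha_l+\beta_j\|^2$. Then $d\sum_j\|\alpha_l+\beta_j\|^2\le\Sigma$, and the triangle inequality gives $N\sum_i\|\alpha_i-\alpha_l\|^2\le4\Sigma$. Hence
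\[
\ee^{-c_2\Sigma}\le\sum_{l=1}^d\exp\Bigl(-\frac{c_2}5\Bigl(N\sum_i\|\alpha_i-\alpha_l\|^2+d\sum_j\|\alpha_l+\beta_j\|^2\Bigr)\Bigr).
\]
In the $l$th term, fix $\alpha_l$ and integrate over the other variables separately.
\end{proof}

The threshold is reached when $\mu$, the order of the number of doubtful coordinates, is about $N\ln N$. This is also the order of the number of coins which can be identified by $N$ weighings in the problem of Erd\H os and R\'enyi \cite{ER}, and part (ii) below adapts the counting argument for that problem.

\begin{theorem}\label{ThmWindow}
Fix $q\ge2$ and $\tau\in(0,1-1/q)$, and let $t=\lfloor\tau n\rfloor$. There is a constant $K=K(q,\tau)$ with the following properties.
\begin{itemize}
\item[(i)] If $N\ge\widehat N+K$, then $T(Y)=\{\bx\}$ whp.
\item[(ii)] If $N\le\widehat N-K$, then $\Psi(N)\le n^{-\ln\ln n}$ for large $n$. In particular, $|T(Y)|\ge n^{(\ln\ln n)/2}$ whp.
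\end{itemize}
\end{theorem}
\begin{proof}
By monotonicity, we may take $N=\lceil\widehat N+K\rceil$ in (i) and $N=\lfloor\widehat N-K\rfloor$ in (ii). For large $n$, we then have $\mu\asymp\ee^{-JK}N\ln N$ and $\mu\asymp\ee^{JK}N\ln N$, respectively.

(i) The probability that an output shows a given pattern with $w$ errors on $d\le\ln^2n$ given coordinates is
\begin{equation}\label{eqPattern}
\frac{V_q(n-d,t-w)}{V_q(n,t)}=\bigl(1+O(n^{-1/2})\bigr)a^{d-w}b^w .
\end{equation}
Indeed, given a slack $\sigma\le n^{1/4}$, the relative error is $O(d(d+\sigma)/n)$, and larger slacks are negligible by Lemma~\ref{LemSlack}.

Let $R=\sum_iR_i$, where $R_i=\sum_{v\ne x_i}\max\{0,1-g(i,v)\}$. By \eqref{eqPattern}, the joint law of the votes in any two coordinates is within a factor $1+O(Nn^{-1/2})$ of the memoryless one. By \eqref{eqMargin}, the first two moments of $R_i$ are $O(\mu/n)$. Thus $\E R=O(\mu)$, and the variance of $R$ is $O(\mu+\mu^2Nn^{-1/2})=o(\mu^2)$. So $R=O(\mu)$ whp. The sum of all slacks has mean $O(N)=o(\mu)$, so whp it is at most $\mu$.

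Let $\bz$ differ from $\bx$ on a set $I$ of $d\ge1$ coordinates. If $\bz\in T(Y)$, then
\[
\sum_{i\in I}g(i,z_i)=\sum_j\bigl(d(\bz,\by_j)-d(\bx,\by_j)\bigr)
\]
is at most the sum of the slacks. Every integer $g$ satisfies $1+|g|\le2g+3\max\{0,1-g\}$. Therefore, whp every $\bz\in T(Y)\setminus\{\bx\}$ satisfies
\begin{equation}\label{eqLight}
d+\sum_{i\in I}|g(i,z_i)|\le L,\qquad\text{where }L=\lceil c_3\mu\rceil .
\end{equation}
It suffices to show that the expected number of words in $T(Y)\setminus\{\bx\}$ satisfying \eqref{eqLight} tends to $0$.

Fix $\bz$ with $d\le L$. Consider a pattern on $I$ at distances $w$ and $w'$ from the restrictions of $\bx$ and $\bz$. An output shows this pattern and lies in $B_t(\bz)$ with probability
\[
\frac{V_q(n-d,t-\max\{w,w'\})}{V_q(n,t)}=\bigl(1+O(n^{-1/2})\bigr)\sqrt{a^{d-w}b^w\,a^{d-w'}b^{w'}}\;\theta^{-|w-w'|/2}.
\]
The square root is $\ee^{-Jd}$ times the tilted probability of the pattern. For $i\in I$, let $\zeta_{ij}$ be $1$, $-1$ or $0$ according as the $i$th symbol of $\by_j$ is $x_i$, $z_i$ or neither. The row sums of this array are the margins $g(i,z_i)$. Its $j$th column sum $G_j$ is the value of $w'-w$ for $\by_j$. There are at most $(nq)^d/d!$ choices for $\bz$, and $n\ee^{-JN}=\mu\sqrt N$. So the expected number of words at distance $d$ is at most
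\begin{equation}\label{eqMoment}
2\,\frac{(q\mu\sqrt N)^d}{d!}\;\widetilde\E\Bigl[\theta^{-\sum_j|G_j|/2}\,\mathbf 1\{\eqref{eqLight}\text{ holds}\}\Bigr],
\end{equation}
where under $\widetilde\E$ the array is distributed as in Lemma~\ref{LemArray}.

Suppose that $d\le\sqrt N$. The $G_j$ are independent and nonzero with probability at least $u^*$, so the expectation in \eqref{eqMoment} is at most $\ee^{-c_4N}$. These values of $d$ contribute $\exp(O(\sqrt N\ln N)-c_4N)\to0$ in total.

Suppose that $\sqrt N<d\le L$. At most $2^d\binom{L+d}d\le8^L$ vectors of row sums satisfy \eqref{eqLight}. The sum of $\theta^{-\sum_j|G_j|/2}$ over all integer vectors $(G_j)$ is $\ee^{O(N)}$. By Lemma~\ref{LemArray}, the quantity \eqref{eqMoment} is at most
\[
\frac{(c_1q\mu)^d}{d!}\,8^L\,\ee^{O(N)}\,d^{-N/2}\le\exp\bigl(O(\mu+N)-\tfrac14N\ln N\bigr).
\]
If $K$ is large enough, the sum over these $d$ tends to $0$ as well.

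(ii) Let $\bx$ be uniform and let $I$ consist of the first $\lfloor n/2\rfloor$ coordinates. Put $n'=n-|I|$. For every $w$,
\[
V_q(n',t-w)\,a^{n'-t+w}b^{t-w}=\sum_{j\ge0}\theta^{-j}P(\Bin(n',1-a)=t-w-j)=O(n^{-1/2}),
\]
while $V_q(n,t)a^{n-t}b^t=\Omega(n^{-1/2})$ by the proof of Lemma~\ref{LemCompare}. Hence each pattern on $I$ is at most $c_5$ times as likely in our channel as in the memoryless one.

Call $i\in I$ \emph{doubtful} if the two largest vote counts in coordinate $i$ differ by at most $1$. Under the tilted law, $x_i$ and $v$ receive more votes than every other symbol with probability $1-\ee^{-\Omega(N)}$. So, as in \eqref{eqMargin}, a coordinate is doubtful with probability $\Omega(\mu/n)$ in the memoryless channel. There, for a suitable $c_6$, at least $m=\lfloor c_6\mu\rfloor$ coordinates are doubtful with probability $1-\ee^{-\Omega(\mu)}$. If there are fewer, we regard the decoder as successful. Otherwise, let $A$ consist of the first $m$ doubtful coordinates.

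Reveal to the decoder the symbols of $\bx$ outside $A$, and the number $w_j$ of errors of each $\by_j$ in $I$. Given the $w_j$, the coordinates of $\bx$ and $Y$ outside $I$ are independent of those inside. An optimal decoder therefore ignores them, and its success is an event concerning only the coordinates in $I$.

Consider this event in the memoryless channel. Given the outputs and the revealed symbols, the symbols of $\bx$ in $A$ are independent, and each takes any given value with probability at most $\theta/(\theta+1)$. The vector $(w_j)$ then has at most $(m+1)^N$ possible values, and the decoder makes one guess for each. Returning to our channel, we obtain
\[
\Psi(N)\le c_5^N\Bigl(\ee^{-\Omega(\mu)}+(m+1)^N\Bigl(\frac\theta{\theta+1}\Bigr)^m\Bigr).
\]
For large $n$ we have $m+1\le N^2$, so the right-hand side is at most $\exp(3N\ln N-\Omega(\mu))$. If $K$ is large enough, this is at most $n^{-\ln\ln n}$. The last claim follows from Markov's inequality applied to $1/|T(Y)|$.
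\end{proof}

By \eqref{eqCode}, the same window holds for a uniformly random codeword of any code with redundancy $O(\ln n)$. This includes the largest $e$-error-correcting codes for every fixed $e$.

\section{Conclusion}\label{SecConclusion}

We have studied how many uniformly random words of a Hamming ball are needed to identify its centre.
\begin{itemize}
\item Whenever $t\ge1$ and the ball is a vanishing fraction of the space, the threshold is $N^*=\max\{N_0,M(\chi)\}$, up to a factor $1+o(1)$ and an additive term $2$. This holds for all alphabet sizes, and an almost linear time decoder attains it.
\item For a fixed alphabet and a fixed error rate in $(0,1-1/q)$, the threshold is $\widehat N+O(1)$. Just below this window the list is already superpolynomial, and codes of logarithmic redundancy do not help.
\end{itemize}
Some questions remain open.
\begin{itemize}
\item Theorem~\ref{ThmWindow} does not provide a polynomial time decoder for $\widehat N+O(1)$ channels, and we do not know whether one exists.
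\item We have not treated balls which fill a positive fraction of the space, or the balls of \cite{JLLq} which combine substitutions with erasures.
\end{itemize}

\end{document}
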